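\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,indentfirst}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RECTM}{\mathrm{RECTM}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\spn}{\operatorname{span}}
\allowdisplaybreaks[4]

\begin{document}
\title{How much information do expectiles carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Expectiles are often preferred to quantiles on the ground that they use more of the information in a sample. We determine this information exactly. The mean and $J$ sample expectiles, possibly kernel-smoothed and at fixed or extreme levels, generate a locally asymptotically normal experiment. Its score is the projection of the full score on the square-integrable linear splines with knots at the expectiles. No finite variance is required. In smooth models with a non-affine score, the information lost by the best $J$ expectiles is of exact order $J^{-4}$, against $J^{-2}$ for quantiles. For heavy tails with index $0<\gamma<1$, we find the local minimax constant for estimating the tail index and extreme expectile-based conditional tail moments from $J$ expectiles, an estimator attaining it, and the best possible efficiency for every $J$. With well-chosen levels, $J\geq3$ expectiles are strictly more informative than $J$ quantiles for every $\gamma$, and for large $J$ they are worth $18J^2/(25\gamma)$ quantiles.

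{\bf Keywords.}~~Expectiles; Fisher information; Local asymptotic normality; Conditional tail moment; Heavy-tailed distribution; Optimal spacing

{\bf AMS 2020 Subject Classification.}~~Primary 62B15, 62G32; Secondary 62G20.
\end{quote}

\section{Introduction}\label{sec1}
Let $Y$ be a random variable with finite mean $m$. Its quantile $q(\alpha)$ minimizes an asymmetric absolute loss (Koenker and Bassett, 1978), and its expectile $e(\alpha)$ minimizes the corresponding squared loss (Newey and Powell, 1987). Equivalently, $e(\alpha)$ is the unique root of
\begin{equation}\label{eq:exp}
(2\alpha-1)\,\E(Y-e)_+=(1-\alpha)(e-m).
\end{equation}
A quantile is determined by the frequency of the losses beyond it, while an expectile also depends on their sizes. It is therefore commonly said that expectiles use more information. Together with coherence (Bellini et al., 2014), this is a main argument for their use in risk management.

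With this motivation, Xiong and Peng (2023) introduced, for a covariate $X\in\R^d$, the regression expectile-based conditional tail moment
\[
\RECTM_k(\alpha|x)=\E[Y^k\,|\,Y>e(\alpha|x),X=x].
\]
They estimated it, and the conditional tail index $\gamma=\gamma(x)$, from the kernel estimator of the mean and $J$ of the kernel expectiles of Girard et al. (2022). Their results do not confirm the motivating claim. The theory requires $\gamma<1/2$, the asymptotic variance explodes as $\gamma\uparrow1/2$, and with their levels it \emph{increases} with $J$. The purely expectile-based tail index estimator of Daouia et al. (2021) and the expectile-based estimator studied by Davison et al. (2023) also break down at $\gamma=1/2$. It has been unclear whether these defects belong to the estimators or to the expectiles.

This paper determines how much information $J$ sample expectiles contain, whatever is done with them. The answer is a projection on linear splines, where for quantiles it is a projection on step functions. It follows that, with optimal levels, expectiles never need more than twice as many levels as quantiles, while in smooth models quantiles need of the order of $J^2$ levels to match $J$ expectiles. For heavy tails we solve the problem for each finite $J$. In particular, three expectiles can retain more than $87\%$ of the information on $\gamma$ for every $\gamma<1$.

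For quantiles the question is classical. Mosteller (1946) and Ogawa (1951) studied estimation from a few order statistics, and Sarhan et al. (1963) gave the optimal levels for the exponential law. Eubank (1981) treated optimal spacing as an approximation problem, and Zhao and Xiao (2014) combined quantiles optimally in regression. For expectiles, Holzmann and Klar (2016) obtained Gaussian and stable limits at fixed levels, but we know of no information bound. Toda and Wang (2021) found the best minimum distance estimator of a Pareto exponent from top income shares; like them, we remove an infinite variance by differencing. Le Cam and Yang (1988) studied the preservation of local asymptotic normality under information loss in general. The constants of free-knot approximation that we use are classical (Burchard and Hale, 1975; Barrow and Smith, 1978).

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Write $g$ for the density of $X$ and $\bar F(\cdot|x)$ for the conditional survival function. For a kernel $K$ and a bandwidth $h_n$, put
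\[
w_i=K\Big(\frac{x-X_i}{h_n}\Big),\qquad W_n=\sum_{i=1}^nw_i,\qquad \hat F_n=\frac1{W_n}\sum_{i=1}^nw_i\delta_{Y_i}.
\]
Let $\hat m$ be the mean of $\hat F_n$, and let $\hat e_j$ and $\hat q_j$ be its expectiles and quantiles at $J$ increasing levels $\alpha_{n,j}$. We compare the two summaries
\[
S_n^e=(\hat m,\hat e_1,\ldots,\hat e_J)\qquad\text{and}\qquad S_n^q=(\hat m,\hat q_1,\ldots,\hat q_J)
\]
in two regimes. Each regime has a \emph{reference law}, under which $Y$ is independent of $X$, and knots $z_1<\cdots<z_J$.

\emph{Central regime.} The reference law $\nu$ of $Y$ has a finite mean, and a density $f$ which is positive and continuously differentiable on an open interval $I$ and zero elsewhere. The levels are fixed, and no expectile level equals $1/2$. The knots are the corresponding expectiles or quantiles of $\nu$. We set $u_n=p_n=1$ and $I_n=I$.

\emph{Extreme regime.} Let $\alpha_n\to1$, $u_n=e(\alpha_n|x)$, $p_n=\bar F(u_n|x)$ and $1=\tau_1>\cdots>\tau_J>0$. The expectile levels are $1-\tau_j(1-\alpha_n)$ and the quantile levels are $1-\tau_jp_n$, so that both summaries start at the same threshold $u_n$. The knots are $z_j=\tau_j^{-\gamma}$. The reference law has survival function $y^{-1/\gamma}$, $y\geq1$, with $0<\gamma<1$. Here $\nu$ is the infinite measure with density $f(z)=\gamma^{-1}z^{-1/\gamma-1}$ on $I=(0,\infty)$, and $I_n=[1/u_n,\infty)$.

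In both regimes the reference law of $Z_i=Y_i/u_n$ is the restriction of $p_n\nu$ to $I_n$, and the effective sample size is
\[
N_n=nh_n^d\,g(x)\,p_n/\Vert K\Vert_2^2.
\]
The case without covariates is included, with the same proofs, by taking $w_i\equiv1$ and $N_n=np_n$. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and norm of $L^2(\nu)$. Put $\varphi_0(z)=z$ and, for $1\leq j\leq J$,
\[
\varphi_j(z)=(z-z_j)_+\ \text{ for expectiles},\qquad \varphi_j(z)=\I_{\{z>z_j\}}\ \text{ for quantiles}.
\]
Let $V=\spn\{1,\varphi_0,\ldots,\varphi_J\}$, and let $\Pi$ be the orthogonal projection on $V\cap L^2(\nu)$.

In the extreme regime, let $\ell_\gamma(z)=\gamma^{-1}\log z-1$ and
\[
H_+=\spn\{\varphi_1,\ldots,\varphi_J\}\cap L^2(\nu),\qquad H_0=\Big\{s\in H_+:\int s\,d\nu=0\Big\}.
\]
Let $s_\gamma$ be the projection of the unit vector $\ell_\gamma\I_{(1,\infty)}$ on $H_0$, and define the \emph{efficiency}
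\begin{equation}\label{eq:eff}
\Eff=\Vert s_\gamma\Vert^2=1-\min_{s\in H_0}\int_1^\infty(\ell_\gamma-s)^2d\nu .
\end{equation}
We write $\Eff^e$ or $\Eff^q$ to specify the summary. If $\gamma\geq1/2$, then $H_0$ contains only bounded functions.

Our estimators use $S_n^e$ with $J\geq3$. By \eqref{eq:exp} applied to $\hat F_n$,
\begin{equation}\label{eq:pi}
\hat\pi_j:=\frac{1-\alpha_{n,j}}{2\alpha_{n,j}-1}(\hat e_j-\hat m)=\int(y-\hat e_j)_+\,d\hat F_n(y).
\end{equation}
Define preliminary estimators $\tilde\gamma$ and $\tilde p$ by
\begin{equation}\label{eq:prel}
\hat\pi_j-\hat\pi_{j+1}=\tilde p\int_{\hat e_j}^{\hat e_{j+1}}(y/\hat e_1)^{-1/\tilde\gamma}dy,\qquad j=1,2.
\end{equation}
Let $\hat s(z)=\sum_j\hat b_j(z-\hat e_j/\hat e_1)_+$ and $\hat\Eff$ be $s_\gamma$ and $\Eff^e$ computed with index $\tilde\gamma$ and knots $\hat e_j/\hat e_1$. In this computation only bounded splines are admitted when $\tilde\gamma\geq1/2-(nh_n^d(1-\alpha_n))^{-1/4}$. The one-step estimator of $\gamma$ is
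\begin{equation}\label{eq:gam}
\hat\gamma_n=\tilde\gamma\Big(1+\frac{\sum_{j=1}^J\hat b_j\hat\pi_j}{\hat e_1\,\tilde p\,\hat\Eff}\Big),
\end{equation}
and extrapolation in the manner of Weissman (1978) to a level $\beta_n>\alpha_n$ gives
\begin{equation}\label{eq:rec}
\widehat{\RECTM}_{k,n}(\beta_n|x)=\frac{\hat e_1^{\,k}}{1-k\hat\gamma_n}\Big(\frac{\hat\gamma_n\,\tilde p}{(1-\hat\gamma_n)(1-\beta_n)}\Big)^{k\hat\gamma_n}.
\end{equation}
These quantities will be well defined with probability tending to one. We use the following assumptions.

\medskip\noindent\textbf{Assumption C1.} The kernel $K$ is a bounded density supported in the unit ball, $g$ is continuous and positive at $x$, $h_n\to0$ and $N_n\to\infty$.

\medskip\noindent\textbf{Assumption C2.} The function $x'\mapsto\E[|Y|\,|\,X=x']$ is bounded near $x$. There are $\gamma,\delta\in(0,1)$ and $\varepsilon_n\to0$ such that, for large $n$,
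\[
\Big|\log\frac{\bar F(u_nz|x')}{p_nz^{-1/\gamma}}\Big|\leq\frac{\varepsilon_n}{\sqrt{N_n}}(1+|\log z|),\qquad z\geq1-\delta,\quad x'\in B(x,h_n).
\]

\noindent\textbf{Assumption C3.} We have $0<k<1/\gamma$ and $\sqrt{N_n}=O(e(\beta_n|x))$. The sequence $\lambda_n=\log\frac{1-\alpha_n}{1-\beta_n}$ satisfies $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt{N_n})$.

\medskip
Assumption C2 makes the bias negligible. It holds for the Pareto reference law. When the second-order parameter is negative, it also follows from the conditions of Theorem 2.1 of Xiong and Peng (2023).

The theorems are stated in Section \ref{sec2}. Section \ref{sec3} tabulates the optimal efficiencies, and Section \ref{sec4} contains the auxiliary lemmas and the proofs.

\section{Main results}\label{sec2}
A \emph{local alternative with score} $\ell\in L^2(\nu)$ is a sequence of laws of $Y$, still independent of $X$, whose densities with respect to the reference law have square roots
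\[
1+\frac{\ell_n(y/u_n)}{2\sqrt{N_n}},\qquad\text{where }\ell_n\I_{I_n}\to\ell\text{ in }L^2(\nu).
\]
In the central regime this is differentiability in quadratic mean. Define
\[
\G(\varphi)=\sqrt{N_n}\Big(\frac1{p_n}\int\varphi(y/u_n)\,d\hat F_n(y)-\int_{I_n}\varphi\,d\nu\Big).
\]
Our first theorem identifies the experiment generated by a summary.

\begin{theorem}\label{th1}
Assume $(C1)$ in either regime, and let $S_n$ be $S_n^e$ or $S_n^q$. Let $\Lambda_n$ be the likelihood ratio of $(X_1,\ldots,X_n,S_n)$ for a local alternative with score $\ell$ against the reference law. Then, under the reference law,
\[
\log\Lambda_n=\G(\Pi\ell)-\tfrac12\Vert\Pi\ell\Vert^2+o_\PP(1),\qquad \G(\Pi\ell)\dto\N(0,\Vert\Pi\ell\Vert^2).
\]
Moreover, $\G(\Pi\ell)$ differs by $o_\PP(1)$ from a function of $S_n$.
\end{theorem}

\begin{remark}
The information in the summary is thus $\Vert\Pi\ell\Vert^2$. Without covariates, or with a uniform kernel, the information in the whole local sample is $\Vert\ell\Vert^2$. Theorem \ref{th1} cannot be read off a weak limit for $S_n$, because a statistic can carry information on scales that its weak limit does not see. Ruling this out is the main step of the proof.
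\end{remark}

In the central regime, let $L_J^e$ and $L_J^q$ be the infima of the information loss $\Vert\ell-\Pi\ell\Vert^2$ over all choices of $J$ levels.

\begin{theorem}\label{th2}
In the central regime the following statements hold.

\noindent{\rm(i)} For every score and every $J$, $L_{2J}^e\leq L_J^q$.

\noindent{\rm(ii)} If the score is convex or concave, then $L_J^e\leq L_J^q$ for every $J$.

\noindent{\rm(iii)} Suppose that $I=\R$, that $\nu$ has moments of all orders, and that $\ell$ has a continuous second derivative of at most polynomial growth. Then, as $J\to\infty$,
\begin{align*}
J^4L_J^e&\to\kappa_e:=\frac1{720}\Big(\int\big(\ell''(z)^2f(z)\big)^{1/5}dz\Big)^5,\\
J^2L_J^q&\to\kappa_q:=\frac1{12}\min_{c\in\R}\Big(\int\big((\ell'(z)-c)^2f(z)\big)^{1/3}dz\Big)^3.
\end{align*}
\end{theorem}

\begin{remark}
If $\ell$ is affine, the mean already carries all the information. Otherwise both constants in {\rm(iii)} are positive and finite, and asymptotically $(\kappa_q/\kappa_e)^{1/2}J^2$ quantiles are needed to match $J$ expectiles.
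\end{remark}

We now turn to heavy tails, where the scale of the tail and the body of the distribution are unknown. Let $\mathcal L\geq0$ be a continuous loss function such that $\mathcal L(v)$ is a nondecreasing function of $|v|$.

\begin{theorem}\label{th3}
Assume $(C1)$ for the reference law of the extreme regime. Let $J\geq2$, and let $S_n$ be either summary. There are local alternatives $F_{n,t}$, $t\in\R$, which are exactly Pareto beyond $u_n/2$ with index $\gamma_{n,t}=\gamma(1+t/\sqrt{N_n})$ and have the following properties.

\noindent{\rm(i)} If $\Eff>0$, every sequence of estimators $T_n=T_n(X_1,\ldots,X_n,S_n)$ satisfies
\[
\sup_{\mathcal T\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}\ \E_{F_{n,t}}\mathcal L\big(\sqrt{N_n}(T_n-\gamma_{n,t})\big)\geq\int\mathcal L\,d\N(0,\gamma^2/\Eff).
\]

\noindent{\rm(ii)} If also $(C3)$ holds, the same bound applies to the error $\frac{\sqrt{N_n}}{k\lambda_n}\log\big(T_n/\RECTM_k(\beta_n|x)\big)$ of positive estimators, the tail moment being that of $F_{n,t}$.

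\noindent{\rm(iii)} If $\Eff=0$, the total variation distance between the laws of $S_n$ under $F_{n,t}$ and $F_{n,0}$ tends to zero for every $t$.
\end{theorem}

The estimators \eqref{eq:gam} and \eqref{eq:rec} attain these bounds.

\begin{theorem}\label{th4}
Assume $(C1)$ and $(C2)$, and let $J\geq3$. Then $\hat\Eff\to\Eff^e>0$ in probability and
\[
\sqrt{N_n}(\hat\gamma_n-\gamma)\dto\N(0,\gamma^2/\Eff^e).
\]
If also $(C3)$ holds, then
\[
\frac{\sqrt{N_n}}{k\lambda_n}\log\frac{\widehat{\RECTM}_{k,n}(\beta_n|x)}{\RECTM_k(\beta_n|x)}\dto\N(0,\gamma^2/\Eff^e).
\]
The same limits hold under each alternative $F_{n,t}$ associated with $S_n^e$, after centring at its own parameters. Hence the bounds of Theorem \ref{th3} for $S_n^e$ are attained for every bounded $\mathcal L$.
\end{theorem}

The kernel version of the Hill (1975) estimator, which uses every exceedance of $u_n$, has asymptotic variance $\gamma^2/N_n$. Thus $\Eff$ is the efficiency relative to that estimator. It remains to choose the levels. For $0<\gamma\leq1$ and $t\geq0$, put
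\[
R_\gamma(t)=\min_{a,b}\int_0^t(v-a-be^{\gamma v})^2e^{-v}dv,\qquad R_*(t)=\min_a\int_0^t(v-a)^2e^{-v}dv.
\]
Let $D_1=\gamma^2/(1-\gamma)^2$ if $\gamma<1/2$ and $D_1=1$ otherwise. Let $Q_1=1$, and define
\begin{equation}\label{eq:dp}
D_{j+1}=\inf_{t\geq0}\{R_\gamma(t)+e^{-t}D_j\},\qquad Q_{j+1}=\inf_{t\geq0}\{R_*(t)+e^{-t}Q_j\}.
\end{equation}
The sequence $(Q_j)$ is the one in the classical spacing problem for the exponential law.

\begin{theorem}\label{th5}
For every $0<\gamma<1$ and $J\geq2$,
\[
\sup_{\tau}\Eff^e=1-D_{J-1},\qquad\sup_\tau\Eff^q=1-Q_J.
\]
Moreover $D_2<0.127$, and $D_{J-1}<Q_J$ for all $J\geq3$. As $J\to\infty$,
\[
D_{J-1}\sim\frac{625\,\gamma^2}{144\,J^4},\qquad Q_J\sim\frac9{4J^2}.
\]
Consequently, the number of quantiles needed to match $J$ expectiles is asymptotic to $18J^2/(25\gamma)$.
\end{theorem}

\begin{remark}
The supremum for expectiles is approached by letting $\tau_2\uparrow1$. In this limit the two lowest expectiles reveal $\hat e_1$ and its empirical exceedance probability. By \eqref{eq:pi}, this amounts to observing $\hat e_1$ and the empirical $\RECTM_1(\alpha_n|x)$, so the risk measure of Xiong and Peng (2023) is itself part of the optimal design. In all our results $n\to\infty$ first, with $J$ and the levels $\tau_j$ fixed.
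\end{remark}

\section{Numerical illustration}\label{sec3}
Table \ref{tab} gives rounded values from the recursions \eqref{eq:dp}. Its last row is $\gamma/((1-\gamma)\Lambda_{2,2})$, where $\Lambda_{2,2}$ is the variance term in Theorem 2.1 of Xiong and Peng (2023). This is the efficiency of their estimator on our scale.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\hline
 & $J=2$ & $J=3$ & $J=4$\\
\hline
Optimal quantiles, any $\gamma$ & 0.648 & 0.820 & 0.891\\
Optimal expectiles, $\gamma=1/4$ & 0.889 & 0.990 & 0.998\\
Optimal expectiles, $\gamma=1/2$ & 0 & 0.936 & 0.987\\
Optimal expectiles, $\gamma\uparrow1$ & 0 & 0.882 & 0.970\\
Xiong and Peng (2023), $\gamma=1/4$, $\tau_j=1/j$ & 0.659 & 0.591 & 0.541\\
\hline
\end{tabular}
\caption{Asymptotic efficiency for $\gamma$ and for $\RECTM_k(\beta_n|x)$.}\label{tab}
\end{table}

For $\gamma\geq1/2$, two expectiles carry no first-order information on $\gamma$, while three carry most of it. For $J=3$ the optimal $\tau_3$ is about $0.05$, $0.03$ and $0.07$ in the three expectile rows.

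\section{Proof}\label{sec4}
Write $N=N_n$. Let $\zeta_j$ be $\hat e_j/u_n$ or $\hat q_j/u_n$, according to the summary. We discard the indices with $X_i\notin B(x,h_n)$, and denote by $n'$ the number that remain. With $a_i=\sqrt N w_i/(p_nW_n)$,
\[
\G(\varphi)=\sum_ia_i\Big(\varphi(Z_i)-p_n\int_{I_n}\varphi\,d\nu\Big).
\]
By $(C1)$, the quantities $W_n$, $\sum w_i^2$ and $n'$, divided by $nh_n^dg(x)$, converge in probability to $1$, $\Vert K\Vert_2^2$ and the volume of the unit ball. We condition on the covariates and pass to almost surely convergent subsequences. We may then treat the weights as deterministic, with
\begin{equation}\label{eq:a}
\max_ia_i=O(N^{-1/2}),\qquad p_n\sum_ia_i=\sqrt N,\qquad p_n\sum_ia_i^2\to1,\qquad n'p_n=O(N).
\end{equation}
We need four lemmas. The first collects weak limits.

\begin{lemma}\label{lem1}
Assume $(C1)$, and either a reference law or, in the extreme regime, $(C2)$.

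\noindent{\rm(i)} Under a reference law, $\E\G(\varphi)^2\leq(1+o(1))\Vert\varphi\Vert^2$ uniformly in $\varphi\in L^2(\nu)$. Also $\G(\varphi)\dto\N(0,\Vert\varphi\Vert^2)$, provided that $\int\varphi\,d\nu=0$ in the central regime. Under $(C2)$ this convergence holds for the splines $\varphi\in H_+$.

\noindent{\rm(ii)} For expectiles, $\zeta_j\to z_j$ in probability and $\G((\cdot-\zeta_j)_+)=\G(\varphi_j)+o_\PP(1)$. In the extreme regime, $(1-\alpha_n)/p_n\to\gamma/(1-\gamma)$.

\noindent{\rm(iii)} For quantiles, under a reference law, $f(z_j)\sqrt N(\zeta_j-z_j)=\G(\varphi_j)+o_\PP(1)$.
\end{lemma}

\noindent{\bf Proof.}
(i) Under a reference law, $\G(\varphi)$ is centred with variance
\[
p_n\sum_ia_i^2\Big\{\int_{I_n}\varphi^2d\nu-\langle\varphi,\sqrt{p_n}\,\I_{I_n}\rangle^2\Big\}.
\]
In the extreme regime the unit vectors $\sqrt{p_n}\,\I_{I_n}$ tend weakly to zero. The claims follow from \eqref{eq:a} and Lindeberg's theorem. Under $(C2)$, for every $\eta>0$,
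\begin{equation}\label{eq:bias}
\sup_{x'\in B(x,h_n)}\big|p_n^{-1}\bar F(u_nz|x')-z^{-1/\gamma}\big|=o(N^{-1/2})\,z^{\eta-1/\gamma}
\end{equation}
uniformly in $z\geq1-\delta$. A spline $\varphi\in H_+$ is bounded if $\gamma\geq1/2$ and has at most linear growth otherwise. Integrate \eqref{eq:bias} against the derivatives of $\varphi$, $\varphi^2$ and $|\varphi|^{2+\eta}$, with $\eta$ small. This shows that the mean of $\G(\varphi)$ tends to zero, that its variance tends to $\Vert\varphi\Vert^2$, and that Lyapunov's condition holds.

(ii) The same estimates give $\E|\G(\I_{(t,\infty)})|=O(1)$, locally uniformly in $t\in I$, with $t>1-\delta$ under $(C2)$. Also
\begin{equation}\label{eq:int}
\G((\cdot-z)_+)-\G((\cdot-z')_+)=\int_z^{z'}\G(\I_{(t,\infty)})\,dt.
\end{equation}
The supremum of $|\G((\cdot-z)_+)-\G(\varphi_j)|$ over $|z-z_j|\leq\eta$ therefore has expectation $O(\eta)$. So the expansion follows from consistency.

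In the central regime, consistency follows from the law of large numbers and the monotonicity of the estimating equation. In the extreme regime $u_n\to\infty$, and \eqref{eq:exp} and \eqref{eq:bias} give the limit of $(1-\alpha_n)/p_n$. Apply \eqref{eq:int} with a large $z'$, and note that
\[
N^{-1/2}\E|\G((\cdot-z')_+)|\leq2\int(t-z')_+d\nu(t)+o(1).
\]
This gives $N^{-1/2}\G((\cdot-z)_+)\to0$ in probability. Since $\hat m=O_\PP(1)$, the two sides of the empirical version of \eqref{eq:exp} at $e=u_nz$, divided by $u_np_n\gamma/(1-\gamma)$, converge to $z^{1-1/\gamma}$ and $\tau_jz$. By monotonicity, $\zeta_j\to\tau_j^{-\gamma}$.

(iii) This is the argument of Ghosh (1971). For fixed $v$ and $t_n=z_j+v/\sqrt N$, the event $\{\zeta_j\leq t_n\}$ equals $\{\G(\I_{(t_n,\infty)})\leq\sqrt N\int_{z_j}^{t_n}f\}$. The left side of this inequality is $\G(\varphi_j)+o_\PP(1)$ by (i), and the right side tends to $vf(z_j)$. Since $\G(\varphi_j)$ is tight, taking $v$ in a fine finite grid proves the claim.
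\qed

\medskip
The second lemma explains why only the square-integrable elements of $V$ count.

\begin{lemma}\label{lem2}
Let $V'$ be a finite-dimensional space of locally integrable functions on $I$. The functions $\psi\in C_c^\infty(I)$ with $\int\psi\varphi\,d\nu=0$ for all $\varphi\in V'$ are dense in the orthogonal complement of $V'\cap L^2(\nu)$.
\end{lemma}

\noindent{\bf Proof.}
Let $\chi\in L^2(\nu)$ be orthogonal to all these $\psi$. The functional $\psi\mapsto\int\psi\chi\,d\nu$ on $C_c^\infty(I)$ vanishes on the common kernel of the finitely many functionals given by a basis of $V'$. It is therefore a linear combination of them, and $\chi\in V'\cap L^2(\nu)$.
\qed

\medskip
The third lemma is the key one. It shows that a summary cannot detect a perturbation orthogonal to $V$.

\begin{lemma}\label{lem3}
Let $\psi_1,\psi_2\in C_c^\infty(I)$ have $\nu$-integral zero, and suppose that $\int(\psi_1-\psi_2)\varphi\,d\nu=0$ for all $\varphi\in V$. Under $\PP_1$ and $\PP_2$, let the $Z_i$ be independent with respective densities $1+N^{-1/2}\psi_1$ and $1+a_i\psi_2$ relative to the reference law. Then the total variation distance between the laws of $S_n$ under $\PP_1$ and $\PP_2$ tends to zero.
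\end{lemma}

\noindent{\bf Proof.}
By \eqref{eq:a}, both likelihood ratios are bounded in $L^2$. Hence terms that are $o_\PP(1)$ under the reference law remain so under $\PP_1$ and $\PP_2$.

\emph{Step 1: conditioning on the data outside a compact set.}
Let $A\subset I$ be a compact interval whose interior contains the knots and the supports of $\psi_1$ and $\psi_2$. Let $\An$ record the set $\{i:Z_i\in A\}$ and the values of all the other $Z_i$. It has the same law under $\PP_1$ and $\PP_2$. Put $\varphi^\circ=(\varphi-\nu(A)^{-1}\int_A\varphi\,d\nu)\I_A$. With $\E_0$ the reference expectation,
\begin{equation}\label{eq:circ}
\G(\varphi^\circ)=\sum_ia_i\big(\varphi(Z_i)-\E_0[\varphi(Z_i)|\An]\big).
\end{equation}
Let $U^*=(\G(\varphi_j^\circ))_{0\leq j\leq J}$. By \eqref{eq:a} and Chebyshev's inequality, for each interval $A'\subset A$,
\begin{equation}\label{eq:lln}
\sum_ia_i^2\I_{\{Z_i\in A'\}}\to\nu(A'),\qquad N^{-1/2}\sum_ia_i\I_{\{Z_i\in A'\}}\to\nu(A')
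\end{equation}
in probability. By Lindeberg's theorem, the conditional law of $U^*$ given $\An$ under $\PP_l$ converges weakly, in probability, to the normal law with mean $(\int\varphi_j\psi_l\,d\nu)_j$ and covariance $(\langle\varphi_j^\circ,\varphi_{j'}^\circ\rangle)_{j,j'}$. This limit is the same for $l=1,2$.

\emph{Step 2: exact coordinates for the summary.}
We construct $U=U^*+o_\PP(1)$ such that $S_n$ is a function of $(\An,U)$. Let $U_0=U_0^*$; together with $\An$ it determines $\hat m$. For quantiles, put
\[
U_j=f(z_j)\sqrt N(\zeta_j-z_j)-\G(\varphi_j-\varphi_j^\circ).
\]
The last term is $\An$-measurable, and $U_j=U_j^*+o_\PP(1)$ by Lemma \ref{lem1}(iii). For expectiles, put
\begin{equation}\label{eq:U}
U_j=\G\big((\cdot-\zeta_j)_+^\circ\big)=U_j^*-\int_{z_j}^{\zeta_j}\G(\I_{(t,\infty)}^\circ)\,dt.
\end{equation}
The integral is $o_\PP(1)$, as in the proof of Lemma \ref{lem1}(ii). Now $\zeta_j$ is the zero of the strictly decreasing function
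\[
\Phi_j(t)=\sum_ia_i\big\{(2\alpha_{n,j}-1)(Z_i-t)_++(1-\alpha_{n,j})(Z_i-t)\big\}.
\]
The function $\bar\Phi_j(t)=\E_0[\Phi_j(t)|\An]$ is also strictly decreasing, and \eqref{eq:circ} gives
\[
\bar\Phi_j(\zeta_j)=-(2\alpha_{n,j}-1)U_j-(1-\alpha_{n,j})U_0.
\]
So $(\An,U)$ determines $\zeta_j$.

Let $\xi_0,\ldots,\xi_J$ be uniform on $[-1,1]$, independent of each other and of the data. Put $\xi^\varepsilon=(\varepsilon\xi_0,\varepsilon^2\xi_1,\ldots,\varepsilon^2\xi_J)$. Convolution with a fixed density turns weak convergence into convergence in total variation. By Step 1, for fixed $\varepsilon>0$ the distance between the two laws of $(\An,U+\xi^\varepsilon)$ tends to zero. It thus suffices to prove that, under each $\PP_l$,
\begin{equation}\label{eq:smooth}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}d_{TV}\big((\An,U),(\An,U+\xi^\varepsilon)\big)=0.
\end{equation}

\emph{Step 3: a conditional local limit theorem.}
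Choose nondegenerate closed intervals in $A$ with $A_0<z_1<A_1<\cdots<z_J<A_J$. Choose $\eta>0$ so that no interval $[z_j-\eta,z_j+\eta]$ meets them. Let $\Bn$ record the sets $\{i:Z_i\in A_j\}$, $0\leq j\leq J$, and the values of all the other $Z_i$. Then $\Bn$ determines $\An$. Given $\Bn$, the variables
\[
\Gamma_j=\sum_{i:Z_i\in A_j}a_i\big(Z_i-\E[Z_i|\Bn]\big),\qquad0\leq j\leq J,
\]
are independent. By \eqref{eq:lln} they are asymptotically normal with positive variances.

This conditional convergence holds in total variation, in probability. Indeed, the conditional densities of the $Z_i$ in $A_j$ are uniformly bounded above and below on $A_j$. Their characteristic functions $\chi_i$ therefore satisfy $|\chi_i(v)|\leq\exp(-c\min(v^2,1))$ for some $c>0$, and $\int|\chi_i|^2=O(1)$. By \eqref{eq:a} and \eqref{eq:lln}, for small $c$ and with probability tending to one, at least $cN$ of these indices have $a_i\geq cN^{-1/2}$. Split the following integral at $|v|=\sqrt N$, and apply the Cauchy--Schwarz inequality to two factors in the outer part:
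\[
\int_{|v|>b}\prod_{i:Z_i\in A_j}|\chi_i(a_iv)|\,dv\leq\int_{|v|>b}e^{-c'v^2}dv+O(\sqrt Ne^{-c'N}).
\]
Fourier inversion gives convergence of the densities, and Scheff\'e's lemma applies.

\emph{Step 4: proof of \eqref{eq:smooth} for expectiles.}
Each $\varphi_j$ has slope one on $A_j,\ldots,A_J$ and slope zero on the earlier intervals. So $U^*$ is a $\Bn$-measurable vector plus $M\Gamma$, where $(M\Gamma)_j=\Gamma_j+\cdots+\Gamma_J$. The matrix $M$ is invertible.

On $[z_j-\eta,z_j+\eta]$ the derivative $\Phi_j'$ is $\Bn$-measurable. It is at most $-\alpha_{n,j}\sum_ia_i\I_{\{Z_i\in A_J\}}$, hence at most $-c\sqrt N$ with probability tending to one. Moreover
\[
\Phi_j(z_j)=\bar\Phi_j(z_j)+(2\alpha_{n,j}-1)U_j^*+(1-\alpha_{n,j})U_0^*.
\]
Given $\Bn$, the point of $[z_j-\eta,z_j+\eta]$ nearest to $\zeta_j$ is therefore a function of $\Gamma\in\R^{J+1}$ with Lipschitz constant $O_\PP(N^{-1/2})$. It equals $\zeta_j$ with probability tending to one.

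On the same interval, the integrand in \eqref{eq:U} is $\Bn$-measurable. It is uniformly $o_\PP(\sqrt N)$: after division by $\sqrt N$ it is the difference of two monotone functions which, by \eqref{eq:lln}, both converge to the continuous function $\nu(A\cap(t,\infty))$. Thus, outside an event of vanishing probability,
\[
U=\mu_n+M\Gamma+\Psi_n(\Gamma),
\]
where $\mu_n$ and the map $\Psi_n$ are $\Bn$-measurable, $\Psi_n(0)=0$, and $\Psi_n$ has Lipschitz constant $o_\PP(1)$.

When this constant is small, $M+\Psi_n$ is a bi-Lipschitz bijection. As the constant tends to zero, the inverse tends to $M^{-1}$ pointwise and the Jacobian tends to $\det M$ uniformly almost everywhere. By Step 3, the change of variables formula and Scheff\'e's lemma, the conditional law of $U-\mu_n$ given $\Bn$ converges in total variation to a fixed nondegenerate normal law. This implies \eqref{eq:smooth}.

\emph{Step 5: proof of \eqref{eq:smooth} for quantiles.}
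The weighted empirical distribution function of the $Z_i$ is $\Bn$-measurable on each $[z_j-\eta,z_j+\eta]$. So $U_1,\ldots,U_J$ agree with $\Bn$-measurable variables with probability tending to one. The variable $U_0-\sum_j\Gamma_j$ is $\Bn$-measurable. By Step 3, adding $\varepsilon\xi_0$ to $U_0$ changes the law of $(\An,U)$ by $O(\varepsilon)+o(1)$.

Take smooth functions $\omega_j$, supported in the interior of $A$, equal to $1/f(z_j)$ near $z_j$ and to zero near the other knots. For $\theta\in[-\varepsilon^2,\varepsilon^2]^J$, apply to every $Z_i$ the map
\[
z\mapsto z+N^{-1/2}\sum_j\theta_j\omega_j(z),
\]
which is an increasing diffeomorphism for large $n$. It preserves $\An$. With probability tending to one, it adds exactly $\theta_j$ to $U_j$ for $j\geq1$ and changes $U_0$ by $O(\varepsilon^2)$. As $f$ is positive and continuously differentiable, the map multiplies the density of each $Z_i$ by $1+O(\varepsilon^2N^{-1/2})$ on $A$. The squared Hellinger distance between the laws of the two samples is thus $O(n'p_n\varepsilon^4/N)=O(\varepsilon^4)$.

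Once $\varepsilon\xi_0$ has been added to $U_0$, a data-dependent change of size $O(\varepsilon^2)$ in $U_0$ costs $O(\varepsilon)$ in total variation. Hence adding $\theta$ to the last $J$ coordinates changes the law of $(\An,U_0+\varepsilon\xi_0,U_1,\ldots,U_J)$ by $O(\varepsilon)+o(1)$. Averaging over $\theta$ gives \eqref{eq:smooth}.
\qed

\medskip
The last lemma concerns concave functions. The continuity of optimal piecewise linear fits, which underlies its first part, is known in approximation theory; see Gavrilovi\'c (1975).

\begin{lemma}\label{lem4}
{\rm(i)} Let $\mu$ be a probability measure with a positive density on an interval, and let $\ell\in L^2(\mu)$ be concave. For every piecewise affine function with $j$ pieces, there is a continuous one with at most $j$ pieces which is at least as close to $\ell$ in $L^2(\mu)$.

\noindent{\rm(ii)} If $s$ is continuous and convex on a closed subinterval of $[1,\infty)$, there is an affine function $P$ with $|\ell_\gamma-P|\leq|\ell_\gamma-s|$ on that subinterval.
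\end{lemma}

\noindent{\bf Proof.}
(i) Let $j\geq2$. On the $i$th cell, let $P_i$ be the least squares fit among the affine functions that are square integrable there. We claim that $P_i\geq\ell$ outside this cell.

If all affine functions are square integrable on the cell, the concave function $\ell-P_i$ is orthogonal to them. It then vanishes on the cell or changes sign twice there, and the claim follows. Otherwise the cell is unbounded, say to the right, and only constants are square integrable on it. Then $\ell$ is nondecreasing, since $\ell\in L^2(\mu)$. As $P_i$ is the mean of $\ell$ on the cell, the claim follows again.

Now put $s=\min_iP_i$. At each point of the $i$th cell, either $s=P_i$ or $\ell\leq s\leq P_i$.

(ii) If $\ell_\gamma\leq s$ throughout, take a line separating the two graphs. Otherwise $\{\ell_\gamma>s\}$ is an interval with endpoints $a<b$. Let $P$ be the chord of $s$ over $[a,b]$. If $b=\infty$, take instead the line through $(a,s(a))$ with the limiting slope of $s$, which is at most zero. By convexity and concavity, $s\leq P\leq\ell_\gamma$ between $a$ and $b$, and $\ell_\gamma\leq P\leq s$ elsewhere.
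\qed

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
Put $s=\Pi\ell$. In the central regime $\int s\,d\nu=\int\ell\,d\nu=0$, because $1\in V\cap L^2(\nu)$. So Lemma \ref{lem1}(i) gives the normal limit. We have $\G(1)=0$, and $\G(\varphi_0)$ is a function of $\hat m$. By \eqref{eq:pi} and Lemma \ref{lem1}(ii), (iii), each $\G(\varphi_j)$ is a function of $S_n$ up to $o_\PP(1)$. Hence there is an $S_n$-measurable $\Lambda_n^*$ with
\[
\log\Lambda_n^*=\G(s)-\tfrac12\Vert s\Vert^2+o_\PP(1).
\]

Fix $\varepsilon\in(0,1)$. Apply Lemma \ref{lem2} to $s$ with $V'$ the constants, and to $\ell-s$ with $V'=V$. We obtain $\psi_1,\psi_2$ as in Lemma \ref{lem3}, with $\Vert\psi_2-s\Vert<\varepsilon$ and $\Vert\psi_1-\ell\Vert<2\varepsilon$. The squared Hellinger distance between the local alternative and $\PP_1$ is at most
\[
\frac{n'p_n}{4N}\big(\Vert\ell-\psi_1\Vert^2+o(1)\big)=O(\varepsilon^2)+o(1).
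\]
Let $\Lambda_n'=\prod_i(1+a_i\psi_2(Z_i))$ be the likelihood ratio of $\PP_2$. Together with Lemma \ref{lem3}, the last bound gives
\[
\E_0\big|\Lambda_n-\E_0[\Lambda_n'|S_n]\big|=O(\varepsilon)+o(1).
\]
A Taylor expansion gives $\log\Lambda_n'=\G(\psi_2)-\frac12\Vert\psi_2\Vert^2+o_\PP(1)$. Also $\E_0(\Lambda_n')^2\leq\exp(\Vert\psi_2\Vert^2+o(1))$ and $\E_0\G(\psi_2-s)^2\leq(1+o(1))\varepsilon^2$.

Now let $\varepsilon$ tend to zero sufficiently slowly with $n$. Then $\Lambda_n'-\Lambda_n^*\to0$ in probability, and $\Lambda_n'$ is bounded in $L^2$. For every $b>0$ it follows that $\E_0|\Lambda_n'-\min(\Lambda_n^*,b)|=O(1/b)+o(1)$. Conditional expectation is a contraction in $L^1$, so the same bound holds with $\Lambda_n$ in place of $\Lambda_n'$. Since $\log\Lambda_n^*$ is tight, $\log\Lambda_n=\log\Lambda_n^*+o_\PP(1)$.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
The quantile and expectile functions both map $(0,1)$ onto $I$. A knot at the mean can be moved at an arbitrarily small cost. Thus $L_J^e$ is the squared distance from $\ell$ to the continuous piecewise affine functions with at most $J$ knots. Likewise, $L_J^q$ is the squared distance to the functions $cz+s(z)$, where $s$ is a step function with at most $J$ jumps. A jump is a limit in $L^2(\nu)$ of ramps with two knots, which proves (i). Lemma \ref{lem4}(i) proves (ii).

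For (iii) we adapt the classical free-knot argument to the whole line. Take $r=2$ and $\phi=\ell$ for expectiles, and $r=1$ and $\phi(z)=\ell(z)-cz$ for quantiles. Put $c_1=1/12$ and $c_2=1/720$. Divide $[-b,b]$, $b\geq1$, into finitely many blocks.

On an interval of length $h$, the squared Lebesgue $L^2$ distance from $\phi$ to the polynomials of degree less than $r$ is at least $c_rh^{2r+1}\min(\phi^{(r)})^2$. This follows by projecting on the Legendre polynomial of degree $r$ and integrating by parts $r$ times. Add the endpoints of the blocks to the knots. H\"older's inequality then bounds the error from below by
\[
\frac{c_r}{(J+O(1))^{2r}}\Big(\sum_{\text{blocks }B}|B|\big(\min_B(\phi^{(r)})^2\,\min_Bf\big)^{1/(2r+1)}\Big)^{2r+1}.
\]
For $r=1$, pass to a subsequence along which the nearly optimal values of $c$ converge in $[-\infty,\infty]$. The sum is continuous in $c$ and tends to infinity with $|c|$. Refining the blocks and letting $b\to\infty$ gives the lower bounds.

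For the upper bounds, fix the minimizing $c$ and a point $z_B$ in each block $B$. Divide $B$ into $J_B$ cells of equal length $h$. Use the midpoint values if $r=1$, and the linear interpolant minus $h^2\phi''(z_B)/12$ if $r=2$. The error on $B$ is at most
\[
c_r|B|^{2r+1}J_B^{-2r}\sigma_B,\qquad\sigma_B=\phi^{(r)}(z_B)^2f(z_B)+\eta,
\]
where $\eta>0$ tends to zero with the size of the blocks. Distribute $(1-3\varepsilon)J$ cells in proportion to $|B|\sigma_B^{1/(2r+1)}$. The jumps between blocks cost a bounded number of further knots.

In each tail use $J'=\lfloor\varepsilon J\rfloor$ knots $\pm bJ'/i$, $1\leq i\leq J'$. Interpolate between them, and use the Taylor polynomial of degree $r-1$ beyond the last. The relevant distance from $z$ to a knot is at most $2z^2/J'$. The error in the tails is therefore $O(J'^{-2r})\int_{|z|>b}|z|^ad\nu$ for a fixed $a$, with a constant independent of $b$. Let $J\to\infty$, refine the blocks, let $b\to\infty$, and finally let $\varepsilon\to0$.
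\qed

\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
Let $\Pi_+$ be the projection on $H_+$. The space $H_0$ is the orthogonal complement of $\Pi_+\I_{(1,\infty)}$ in $H_+$. So there is a constant $c$ with $\Pi_+((\ell_\gamma-c)\I_{(1,\infty)})=s_\gamma$. Define $\phi=\ell_\gamma-c$ on $(1/2,\infty)$ and $\phi=0$ on $(0,1/4)$. On $[1/4,1/2]$, let $\phi$ be the affine function for which
\begin{equation}\label{eq:nuis}
\int\phi\,d\nu=\int\phi(z)\min(z,1)\,d\nu(z)=0.
\end{equation}

We claim that $\Pi\phi=s_\gamma$. As $\nu$ has infinite mass near zero, an element of $V\cap L^2(\nu)$ has no constant term. For quantiles it has no linear term either, since $z$ is square integrable near zero only if $\gamma>1/2$, and near infinity only if $\gamma<1/2$. For expectiles, $z=\min(z,1)+\varphi_1(z)$. In both cases $V\cap L^2(\nu)\subset H_++\spn\{\min(z,1)\}$. The function $\phi-s_\gamma$ is orthogonal to $H_+$ by the choice of $c$. Its integral against $\min(z,1)$ vanishes by \eqref{eq:nuis} and $\int s_\gamma\,d\nu=0$. This proves the claim.

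Let $F_{n,t}$ have the following density relative to the reference law, with $z=y/u_n$:
\[
\begin{cases}
e^{-ct/\sqrt N}(\gamma/\gamma_{n,t})\,z^{1/\gamma-1/\gamma_{n,t}},&z>1/2,\\
1+t\phi(z)/\sqrt N+c_{n,t},&1/4\leq z\leq1/2,\\
1,&z<1/4.
\end{cases}
\]
The constant $c_{n,t}$ makes the total mass one, and it is $O(1/N)$ by \eqref{eq:nuis}. For large $n$ this is a probability density. By dominated convergence it defines a local alternative with score $t\phi$. Theorem \ref{th1} gives
\begin{equation}\label{eq:lan}
\log\Lambda_{n,t}=t\G(s_\gamma)-\tfrac12t^2\Eff+o_\PP(1),\qquad\G(s_\gamma)\dto\N(0,\Eff).
\end{equation}
If $\Eff=0$, then $\Lambda_{n,t}\to1$ in probability and hence in $L^1$, which proves (iii).

For $\Eff>0$ we use the H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In our setting it says the following. If \eqref{eq:lan} holds, and real parameters satisfy $\vartheta_n(t)-\vartheta_n(0)\to\gamma t$ for every $t$, then the local minimax risk for $\vartheta_n(t)$, defined as in (i), is at least $\int\mathcal L\,d\N(0,\gamma^2/\Eff)$. Taking $\vartheta_n(t)=\sqrt N\gamma_{n,t}$ proves (i).

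For (ii), we first expand the tail moment under $(C2)$ and $(C3)$. Put $v_n=e(\beta_n|x)/u_n\geq1$. For $a\in\{1,k\}$, $(C2)$ gives
\[
\int_{v_n}^\infty az^{a-1}\bar F(u_nz|x)\,dz=\frac{a\gamma}{1-a\gamma}\,p_nv_n^{a-1/\gamma}\exp\big\{o(N^{-1/2})(1+\log v_n)\big\}.
\]
Insert the case $a=1$ in \eqref{eq:exp}. That equation also shows that $1-\beta_n=o(1/e(\beta_n|x))$. We obtain
\[
\log v_n=\gamma\log\frac{\gamma p_n}{(1-\gamma)(1-\beta_n)}+o(N^{-1/2})(1+\log v_n)+O\Big(\frac1{e(\beta_n|x)}\Big).
\]
The first logarithm on the right is $\lambda_n+o(1)$ by Lemma \ref{lem1}(ii), so $\log v_n\sim\gamma\lambda_n$. The case $a=k$ and an integration by parts now yield
\begin{equation}\label{eq:logR}
\log\RECTM_k(\beta_n|x)=k\log u_n+k\gamma\log\frac{\gamma p_n}{(1-\gamma)(1-\beta_n)}-\log(1-k\gamma)+o\Big(\frac{\lambda_n}{\sqrt N}\Big).
\end{equation}

The same computation applies to $F_{n,t}$, with $u_n$ unchanged and with $(\gamma,p_n)$ replaced by $(\gamma_{n,t},p_ne^{-ct/\sqrt N})$. Indeed the means of these laws stay bounded, and their $\beta_n$-expectiles are asymptotically equivalent to that of the reference law because $\lambda_n=o(\sqrt N)$. Let $\vartheta_n(t)$ be $\sqrt N/(k\lambda_n)$ times the logarithm of the tail moment of $F_{n,t}$. Then \eqref{eq:logR} gives $\vartheta_n(t)-\vartheta_n(0)\to\gamma t$, and (ii) follows.
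\qed

\medskip\noindent{\bf Proof of Theorem \ref{th4}.}
The splines $\varphi_j-\varphi_{j+1}$ are bounded. By \eqref{eq:pi} and Lemma \ref{lem1},
\[
\frac{\hat\pi_j-\hat\pi_{j+1}}{u_np_n}=\int_{\zeta_j}^{\zeta_{j+1}}z^{-1/\gamma}dz+O_\PP(N^{-1/2}).
\]
Consider the function
\[
c\mapsto\log\Big(\int_{z_2}^{z_3}z^{-1/c}dz\Big/\int_{z_1}^{z_2}z^{-1/c}dz\Big).
\]
Its derivative is $c^{-2}$ times the difference between an average of $\log z$ over $[z_2,z_3]$ and one over $[z_1,z_2]$. It is positive, and continuous in $c$ and the knots. Hence, with probability tending to one, \eqref{eq:prel} has a unique solution, and
\begin{equation}\label{eq:rate}
\tilde\gamma=\gamma+O_\PP(N^{-1/2}),\qquad\tilde p=p_n\zeta_1^{-1/\gamma}\big(1+O_\PP(N^{-1/2})\big).
\end{equation}

Let $\nu_c$ be the Pareto law on $[1,\infty)$ with index $c<1$. For every spline $s$,
\begin{equation}\label{eq:der}
\frac{d}{dc}\int s\,d\nu_c=\frac1c\int s\,\ell_c\,d\nu_c.
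\end{equation}
Normalize $\varphi_2-\varphi_3$ and $\varphi_1-\varphi_2$ to have $\nu$-integral one. Their difference lies in $H_0$. By \eqref{eq:der}, its inner product with $\ell_\gamma\I_{(1,\infty)}$ is $\gamma$ times the positive derivative above. Thus $\Eff^e>0$.

By \eqref{eq:rate}, with probability tending to one, $\hat s$ is restricted to bounded splines exactly when $\gamma\geq1/2$. In each of the two cases, the finite least squares problem depends continuously on the index and the knots. So $\hat\Eff\to\Eff^e$, and the $\hat b_j$ converge to the coefficients of $s_\gamma$. Next,
\begin{equation}\label{eq:onestep}
\frac{\sum_j\hat b_j\hat\pi_j}{\hat e_1p_n}=\frac1{\zeta_1\sqrt N}\sum_j\hat b_j\G((\cdot-\zeta_j)_+)+\zeta_1^{-1/\gamma}\int\hat s\,d\nu_\gamma .
\end{equation}
The sum on the right is $\sum_j\hat b_j\G(\varphi_j)+o_\PP(1)$ by Lemma \ref{lem1}(ii). If $\gamma<1/2$, each $\G(\varphi_j)$ is tight. If $\gamma\geq1/2$, then $\sum_j\hat b_j=0$, and we may replace $\G(\varphi_j)$ by the tight variable $\G(\varphi_j-\varphi_J)$. In both cases the sum is $\G(s_\gamma)+o_\PP(1)$.

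Since $\int\hat s\,d\nu_{\tilde\gamma}=0$, \eqref{eq:der} shows that the last term of \eqref{eq:onestep} is $(\gamma-\tilde\gamma)(\Eff^e/\gamma+o_\PP(1))$. Substitution in \eqref{eq:gam} gives
\begin{equation}\label{eq:lin}
\sqrt N(\hat\gamma_n-\gamma)=\frac\gamma{\Eff^e}\,\G(s_\gamma)+o_\PP(1),
\end{equation}
and the first limit follows from Lemma \ref{lem1}(i).

By \eqref{eq:rate}, $\log\zeta_1+\hat\gamma_n\log(\tilde p/p_n)=O_\PP(N^{-1/2})$, whatever the rate of convergence of $\zeta_1$. Comparing \eqref{eq:rec} with \eqref{eq:logR}, we find
\[
\log\frac{\widehat{\RECTM}_{k,n}(\beta_n|x)}{\RECTM_k(\beta_n|x)}=k\lambda_n(\hat\gamma_n-\gamma)+o_\PP\Big(\frac{\lambda_n}{\sqrt N}\Big).
\]
This is the second limit. Finally, by \eqref{eq:lan}, \eqref{eq:lin} and Le Cam's third lemma, both limits are shifted by $\gamma t$ under $F_{n,t}$. Centring at the parameters of $F_{n,t}$ removes this shift, since $\vartheta_n(t)-\vartheta_n(0)\to\gamma t$ in both cases.
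\qed

\medskip\noindent{\bf Proof of Theorem \ref{th5}.}
If $Z$ has law $\nu_\gamma$, then $T=\gamma^{-1}\log Z$ is standard exponential and $\ell_\gamma(Z)=T-1$. For $\gamma<1/2$, the squared correlation of $T$ and $Z$ is $(1-2\gamma)/(1-\gamma)^2$. For $\gamma\geq1/2$, the only square-integrable affine functions of $Z$ are the constants. So $D_1$ is the squared error of the best affine approximation of $\ell_\gamma$ in $L^2(\nu_\gamma)$.

Split off a first cell $\{T\leq t\}$ and use the lack of memory of $T$. By induction, $D_j$ is the infimum of the squared error over piecewise affine functions, possibly discontinuous, with at most $j$ pieces. In the same way $Q_j$ is the infimum over step functions with at most $j$ pieces. Centring an approximation does not increase its error. With \eqref{eq:eff}, this proves the formula for quantiles.

For expectiles, let $s\in H_0$. It has $J$ pieces on $[1,\infty)$, and $s(1)=0$. Suppose first that $s$ is concave there. As its mean is zero, there is $z^*$ such that $s\geq0$ before $z^*$ and $s\leq0$ after it. Then
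\[
\int s\,\ell_\gamma\,d\nu_\gamma=\int s\,(\ell_\gamma-\ell_\gamma(z^*))\,d\nu_\gamma\leq0,
\]
so the squared error is at least $1\geq D_{J-1}$. If $s$ is not concave, it is convex on the union of two adjacent pieces. Lemma \ref{lem4}(ii) merges these without increasing the error, which is therefore again at least $D_{J-1}$. Thus $\Eff^e\leq1-D_{J-1}$.

Conversely, Lemma \ref{lem4}(i) gives a continuous $s$ on $[1,\infty)$ with at most $J-2$ interior knots and squared error arbitrarily close to $D_{J-1}$. We may take it centred. For $z_2$ close to $1$, consider
\[
s(z)-s(1)+c\min\Big(\frac{z-1}{z_2-1},1\Big),\qquad z\geq1,
\]
with $c$ chosen to make the mean zero. Extended by zero, this function belongs to $H_0$ for a set of $J$ knots. It tends to $s$ in $L^2(\nu_\gamma)$ as $z_2\downarrow1$. Hence $\sup_\tau\Eff^e=1-D_{J-1}$.

Next we compare the two sequences. The fit $a+be^v$ defining $R_1(t)$ has $b>0$, so it is convex in $z=e^{\gamma v}$. Lemma \ref{lem4}(ii) gives $R_\gamma\leq R_1$. The variable $\min(e^T,e^3)$ has variance $2e^3-17$ and covariance $9/2$ with $T$. Therefore
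\[
D_2\leq R_1(3)+e^{-3}\leq1-\frac{81}{4(2e^3-17)}<0.127.
\]
On the other hand $R_*(t)=1-e^{-t}-t^2/(e^t-1)$, and \eqref{eq:dp} gives the classical values $Q_2=0.352\ldots$ and $Q_3=0.179\ldots$. So $D_2<Q_3$. We have $R_\gamma\leq R_*$, and the infimum defining $Q_{j+1}$ is attained at a finite $t$ because $R_*(t)\to1$. By induction, $D_{J-1}<Q_J$ for all $J\geq3$.

Finally, Taylor expansion gives $R_\gamma(t)\sim\gamma^2t^5/720$ and $R_*(t)\sim t^3/12$ as $t\to0$. Consider a recursion $y_{j+1}=\inf_t\{R(t)+e^{-t}y_j\}$ with $y_1>0$, where $R$ is nondecreasing and $R(t)\sim\kappa t^{a+1}$ at zero, with $\kappa,a>0$. We have
\[
y_j-y_{j+1}=\sup_{t\geq0}\{(1-e^{-t})y_j-R(t)\}.
\]
The right side is positive and increasing in $y_j>0$, so $y_j\downarrow0$. Only values of $t$ with $R(t)\leq y_j$ matter, and these tend to zero. Consequently
\[
y_j-y_{j+1}\sim\frac a{a+1}\,y_j\Big(\frac{y_j}{(a+1)\kappa}\Big)^{1/a},\qquad y_{j+1}^{-1/a}-y_j^{-1/a}\to\frac{((a+1)\kappa)^{-1/a}}{a+1}.
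\]
It follows that $j^ay_j\to(a+1)^{a+1}\kappa$. The choices $(a,\kappa)=(4,\gamma^2/720)$ and $(2,1/12)$ give the constants $625\gamma^2/144$ and $9/4$. Equating the two losses gives the last assertion.
\qed

\end{document}
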